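# The Accuracy of Linear-Time, Sublinear-Space Algorithms for Planted Partition Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove an unconditional limit on simple graph partition algorithms. Consider the planted partition model with a fixed number of groups, constant signal-to-noise ratio, average degree $d$ with $\log n\ll d=n^{o(1)}$, and a fraction $\alpha$ of the labels disclosed. The $m$ edges are stored in a read-only array in random order. We show that no algorithm making $O(m)$ adaptive probes to the array and keeping $o(m)$ bits is asymptotically more accurate than belief propagation supplied with any fraction $\alpha'>\alpha$ of the labels. Belief propagation itself runs within these bounds, so this determines the optimal error for all but countably many $\alpha$. In the symmetric model with $\alpha\to0$, the Kesten–Stigum bound is therefore the exact threshold for such algorithms.

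## 1 Introduction

We determine how accurately a planted partition can be recovered in linear time with little working memory. Onsjö and Watanabe [OW05] derived from belief propagation (BP) a partition algorithm that keeps one number per vertex and whose two-round version runs in $O(n+m)$ time. With more rounds, their experiments showed a threshold below which it stops finding the planted solution. Does a threshold of this kind belong to one algorithm, or to every algorithm of similar cost? Decelle et al. [DKMZ11] conjectured that BP is optimal even among polynomial-time algorithms, which is far beyond present techniques. We prove its optimality for linear time and sublinear space in the following setting.

Fix $q\ge2$, a positive probability vector $\pi\in\mathbb R^q$, a symmetric $q\times q$ matrix $M$, and $0\le\alpha<1$. Throughout we assume
$$d/\log n\to\infty,\qquad d=n^{o(1)}.\tag{1}$$
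The vertices $1,\dots,n$ receive independent labels $\sigma_i\sim\pi$, which we identify with the coordinate vectors of $\mathbb R^q$. Vertices with labels $a,b$ are joined, independently, with probability
$$p_{ab}=\frac dn\Big(1+\frac{M_{ab}}{\sqrt d}\Big).$$
Each label is *disclosed* independently with probability $\alpha$. The number $m$ of edges is about $nd/2$.

**Planted Partition Problem**
*Input:* The number $m$, the disclosed labels, and a read-only array of the $m$ edges in uniformly random order.
*Task:* Output a label for every vertex. The *error* is the fraction of wrong labels.
*Remark.* The parameters of the model are known.

A *probe* reads one position of the array. We call an algorithm *simple* if it makes $O(nd)$ probes and keeps $o(nd)$ bits between probes. It may choose each address adaptively, read a position many times, toss coins, and do unlimited computation between probes. The output is computed from the final memory state, which loses nothing because $n=o(nd)$. Every RAM algorithm with time $O(n+m)$ and $o(m)$ bits of working space is covered.

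The error of BP is described as follows. Let $D=\operatorname{diag}(\pi)$. For $Q\succeq0$, the *channel* $(Q,M)$ takes $\sigma\sim\pi$ and outputs a sample of $N(QM\sigma,Q)$. Let $\mu$ be the posterior mean of $\sigma$, and put
$$\operatorname{mmse}_M(Q)=\mathrm E[(\sigma-\mu)(\sigma-\mu)^T],\qquad \operatorname{err}_M(Q)=1-\mathrm E\max_a\mu_a .$$
Both are continuous in $(Q,M)$ and decreasing in $Q$. Hence the matrices
$$S_0=(1-\alpha)(D-\pi\pi^T),\qquad S_{t+1}=(1-\alpha)\operatorname{mmse}_M(D-S_t)\tag{2}$$
decrease to a limit $S_\infty(\alpha)$. Define $\mathrm{BP}(\alpha)=(1-\alpha)\operatorname{err}_M(D-S_\infty(\alpha))$. Our main result is the following.

**Theorem 1.** Assume (1), and let $\alpha<\alpha'<1$. Every simple algorithm for the Planted Partition Problem has error greater than $\mathrm{BP}(\alpha')$ with probability $1-o(1)$.

By a union bound, the same holds after the best permutation of the output labels. The matching upper bound is standard, and we include it for completeness.

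**Theorem 2.** Assume (1), and let $\varepsilon>0$. BP with a suitable constant number of rounds runs deterministically in $O(n+m)$ time and $O(n\log n)$ bits, and has error at most $\mathrm{BP}(\alpha)+\varepsilon$ with probability $1-o(1)$.

The function $\mathrm{BP}(\cdot)$ is monotone, so it has at most countably many jumps. At every other $\alpha$, the infimum of the errors attainable by simple algorithms is exactly $\mathrm{BP}(\alpha)$.

In the *symmetric model*, $\pi$ is uniform and $M=\lambda(qI-\mathbf 1\mathbf 1^T)$. If $p$ and $r$ are the edge probabilities inside and between groups, then $\lambda=n(p-r)/(q\sqrt d)$. The Kesten–Stigum bound is $|\lambda|=1$.

**Corollary 1.** Assume (1) and the symmetric model.

(a) If $|\lambda|<1$, then for every $\varepsilon>0$ and all sufficiently small $\alpha\ge0$, every simple algorithm has error at least $1-1/q-\varepsilon$ with probability $1-o(1)$.

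(b) If $|\lambda|>1$, there is $c>0$ such that for every $\alpha>0$ some simple algorithm has error at most $1-1/q-c$ with probability $1-o(1)$.

For large $q$, part (a) is not caused by a lack of information. The usual union bound over partitions shows that a minimum balanced cut recovers most labels once $\lambda\ge C\sqrt{(\log q)/q}$; see [BMNN16] for such arguments.

### 1.1 Related Works

For two symmetric groups, an algorithm based on BP is optimal among all estimators [MNS16, YP22]. For many groups, recovery is possible below the Kesten–Stigum bound by exhaustive search [AS18, BMNN16], so optimality of BP becomes a computational question. The recursion (2) is the familiar state evolution [LKZ15]. Disclosed labels were studied in [KMS16].

Published lower bounds that match BP restrict the form of the algorithm. For low-rank estimation, Celentano, Montanari and Wu [CMW20] treat first-order methods with a constant number of iterations, and Montanari and Wein [MW22] treat polynomials of constant degree. Hopkins and Steurer [HS17] give low-degree evidence for the Kesten–Stigum bound. For related planted problems there are lower bounds against linear measurements [KW23] and against streaming algorithms [DH24, GHPS26]. We know of no earlier result that identifies the threshold or the optimal error for general algorithms with random access.

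We borrow from the time–space lower bounds of [BJS01, Ajt02, BSSV03] the idea of cutting a computation into segments and studying the positions read only by a random set of segments. Those proofs then fix most of the input, which in our problem would give the answer away. Our replacement for that step is Claim 6. We also use the pinning lemma of [Mon08, RT12] and Stein's characterization of the Gaussian law.

## 2 The Reference Algorithm

For a probability vector $\mu$, let $f(\mu)_a=\log(1+(M\mu)_a/\sqrt d)$. Let $b_i(\ell)$ be $\sigma_i$ if this label is disclosed, and otherwise the probability vector proportional to $(\pi_ae^{\ell_a})_a$. The messages of BP are
$$\mu^0_{i\to j}=b_i(0),\qquad \mu^t_{i\to j}=b_i\big(\ell_i^t-f(\mu^{t-1}_{j\to i})\big),\tag{3}$$
where the fields $\ell_i^t$ are computed as in Figure 1.

> **program** BP;
> **for** $t=1$ **to** MAXSTEP **do** {
> &emsp;set every $\ell_i^t$ to $-\sqrt d\,M\pi$;
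> &emsp;**for** each edge $\{i,j\}$, add $f(\mu^{t-1}_{j\to i})$ to $\ell_i^t$ and $f(\mu^{t-1}_{i\to j})$ to $\ell_j^t$;
> }
> output for each $i$ the index of a largest entry of $b_i(\ell_i^{\mathrm{MAXSTEP}})$;
> **end-program**

Figure 1: Belief propagation with storage at the vertices

**A Remark on the Implementation.** Messages need not be stored. By (3), those on an edge can be recomputed from the stored fields of its two ends. For constant MAXSTEP, rounding errors grow by a factor $d^{O(1)}$, so $O(\log n)$ bits per number suffice. This gives the time and space in Theorem 2.

### 2.1 A Derivation of the Error

*Proof of Theorem 2.* Since $d=n^{o(1)}$, the neighborhoods of constant depth of two vertices can be coupled, with probability $1-o(1)$, to independent Poisson trees. On such a tree the messages are exact posteriors.

Suppose that a message $\mu$ of round $t$ has $\mathrm E\mu\mu^T\to Q=D-S_t$, as it does for $t=0$. Given the label $\sigma$ of a vertex, its incoming messages form a Poisson process with intensity $d(1+\langle M\sigma,\mu\rangle/\sqrt d)$ times the law of $\mu$. Thus $y=d^{-1/2}(\sum\mu-d\pi)$ tends in law to $N(QM\sigma,Q)$. Expanding the logarithm gives
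$$\ell_a^{t+1}=(My)_a-\tfrac12(MQM)_{aa}+o(1)$$
in probability. This is the log-likelihood of the channel $(Q,M)$, so the induction continues. The error after $t+1$ rounds therefore tends in probability to $(1-\alpha)\operatorname{err}_M(D-S_t)$. Now take $t$ large. □

*Proof of Corollary 1 from the theorems.* Put $S^\circ=D-\pi\pi^T$. By symmetry, $S_t=(1-\gamma_t)S^\circ$, where $\gamma_0=\alpha$ and $\gamma_{t+1}=\alpha+(1-\alpha)\Phi(\gamma_t)$ for an increasing function $\Phi$. For $Q=\pi\pi^T+\gamma S^\circ$ and $\gamma\to0$, expanding the posterior gives
$$\operatorname{Cov}(\mu)=S^\circ MQMS^\circ+o(\gamma)=(\lambda^2\gamma+o(\gamma))S^\circ .$$
So $\Phi(\gamma)=\lambda^2\gamma+o(\gamma)$. If $|\lambda|<1$, then $\gamma_\infty\to0$ as $\alpha\to0$, and $\mathrm{BP}(\alpha)\to1-1/q$. If $|\lambda|>1$, then $\Phi(\gamma)>\gamma$ on some interval $(0,\bar\gamma]$, and $\gamma_\infty\ge\bar\gamma$ for every $\alpha>0$. □

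## 3 Analysis of Simple Algorithms

This section proves Theorem 1. We follow the error with which a small set of segments of the computation can predict the labels. If the error matrix is at least $S$, we show that the sum of the labels adjacent to a typical vertex still contains unseen Gaussian noise of covariance $S$. What is known about that vertex is then limited by the channel with $Q=D-S$. Since the prediction error can only fall gradually, it cannot cross a fixed point of (2).

By fixing the coins, we may take the algorithm to be deterministic, with at most $\kappa nd$ probes for an integer $\kappa$. We use a constant $0<\eta<1/4$, chosen below, and a large integer $k$. Put
$$h=1-2\eta,\qquad \widetilde M=M/\sqrt h,\qquad K=k^{10k}.$$
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with $k$ fixed. Constants $C$ do not depend on $k$. We write $a\approx b$ if $a-b$ vanishes when first $n\to\infty$ and then $k\to\infty$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

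### 3.1 Segments, Marks and Views

**Segments.** Cut the run, padded if necessary, into $\kappa K$ segments of $\lceil nd/K\rceil$ probes. Imagine that each segment, after its probes, publishes its final memory state bit by bit. Each probe and each published bit is one *stage*, so there are $O(nd)$ stages. The *checkpoints* are the start, the end, and every $\lfloor n/\log^2n\rfloor$-th stage. There are $n^{o(1)}$ of them.

At a given stage, $R_a$ is the unordered set of positions read so far by segment $a$. The *readers* of a position $t$ are the segments $a$ with $t\in R_a$. The *record* consists of $m$, the disclosed labels, the sets $R_a$, and the published bits. It has two properties.

- **(R1)** Given $m$ and the disclosed labels, the arrays producing a given record are described by one condition for each $a$, involving only the values in $R_a$. This is because the starting state of each segment that has begun is determined by the record.
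- **(R2)** For $m\le nd$ there are $e^{O(nd)}$ possible records.

**Marks.** For the analysis, mark the positions independently given the input and the labels. A position $t$ holding $\{i,j\}$ is *hidden* with probability $\eta_t=\eta d/(np_{\sigma_i\sigma_j})$, *public* with the same probability, and *ordinary* otherwise. The algorithm does not see the marks. Let $\Pr^0$ be the law obtained by replacing the hidden values with independent uniform pairs before the algorithm is run.

**Claim 1.** On the event $m\le nd$ we have $\Pr\le e^{O(d^2)}\Pr^0$.

*Proof.* A pair is a hidden edge with probability $\eta d/n$, whatever its labels are. Fix the labels, the marks and the other values. The hidden values then form a tuple of distinct unused pairs $e$, with probability proportional to $\prod_e(1-p_e)^{-1}$. These weights differ by factors $e^{O(md/n)}$. The admissible tuples form a fraction $e^{-O(m^2/n^2)}$ of all tuples. □

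**Views.** A *coalition* $P$ is a set of segments. It is *small* if $|P|\le K/\sqrt k$. Its *view* $\mathcal V(P)$ consists of the record, the public positions with their values, and the value and mark of every position read by $P$.

For a random variable $O$, define the sequential prediction error
$$\widehat S^O=\frac1n\sum_ie_ie_i^T,\qquad e_i=\sigma_i-\mathrm E[\sigma_i\mid O,\sigma_{<i}].$$
Write $\widehat S(P)$ when $O=\mathcal V(P)$.

**Claim 2.** Consider $e^{o(n)}$ predictors, each giving probability vectors $g_i$ determined by $(O,\sigma_{<i})$. Except with probability $e^{-\sqrt n}$, all of them satisfy
$$\frac1n\sum_i(\sigma_i-g_i)(\sigma_i-g_i)^T\succeq\widehat S^O-o(1)I .$$

*Proof.* Write $\sigma_i-g_i=e_i+v_i$, where $v_i$ is determined by $(O,\sigma_{<i})$. The sum $\sum e_iv_i^T$ is a martingale with bounded increments. By Azuma's inequality and a union bound it is $o(n)$ for all the predictors. Finally, $\sum v_iv_i^T\succeq0$. □

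**Matrices.** Let $U$ be the set of vertices that lie on more than $8d/K$ of the edges read by some one segment during the whole run. A *pattern set* $J$ is a set of positions specified by a condition on their sets of readers. There are $O(1)$ such conditions.

Consider the edges in $J$ that avoid $U$, and let $\Delta_J$ be their maximum degree. Let $\xi^{\rm h}_J,\xi^{\rm p}_J,\xi^{\rm o}_J$ be the adjacency matrices of the hidden, public and ordinary ones, divided by $\sqrt d$. In $\xi^{\rm o}_J$, give position $t$ the weight $\rho_t=\eta_t/(1-2\eta_t)$. The three matrices then have the same mean given the input and the labels. We omit $J$ when it contains all positions.

Because $J$ is chosen adaptively, these matrices can have large eigenvalues. We remove them using the public edges. For each $J$, take the eigenvectors of $\xi^{\rm p}_J$ whose eigenvalues exceed $4\sqrt{\Delta'_J/d}$ in absolute value, where $\Delta'_J$ is the maximum degree of that public graph. Let $\Gamma$ be the orthogonal projection onto the complement of the span of all these vectors. It is determined by $\mathcal V(\emptyset)$ and $U$.

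Finally, let $\delta_j$ indicate that $\sigma_j$ is disclosed, and put
$$V_j=\frac1{\sqrt{hd}}\Big(\sum_{i:\ \{i,j\}\text{ ordinary}}\sigma_i-\frac{hd}n\sum_{i\ne j}\sigma_i\Big).$$

We use the following bound of Bandeira and van Handel [BH16, Corollary 3.12 and Remark 3.13].

**Proposition 1.** Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$. If the variances in each row sum to at most $\Delta$, then $\Pr[\|X\|\ge5\sqrt\Delta+t]\le ne^{-ct^2}$ for all $t\ge0$, with an absolute constant $c>0$.

**Claim 3.** With probability $1-o(1)$ the following hold.

(a) All degrees are at most $2d$, so $m\le nd$. The adjacency matrix of the non-public edges is within $O(\sqrt d)$ of $(1-\eta)\frac dn\mathbf 1\mathbf 1^T$ in norm.

(b) The empirical law of $(\sigma_j,\delta_j,V_j)$ is within $o(1)$, in the weak topology, of the law in which $\sigma\sim\pi$, $V\sim N(D\widetilde M\sigma,D)$, and $\delta$ is an independent Bernoulli($\alpha$) variable.

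(c) $|U|=o(n)$.

(d) At every checkpoint, $\Gamma$ has rank $n-o(n)$, and every pattern set satisfies
$$\|\xi^{\rm h}_J\Gamma\|,\ \ \|\xi^{\rm o}_J\Gamma\|,\ \ \|\xi^{\rm o}_J-\xi^{\rm h}_J\|\ \le\ C\sqrt{\Delta_J/d}+o(1).$$

*Proof.* Part (a) follows from the Chernoff bound and Proposition 1. Part (b) follows from the central limit theorem for two vertices and Chebyshev's inequality.

For (c), fix the labels, the disclosed set and $m\le nd$. Given any other values, the value of a position equals a given pair with probability at most $(1+o(1))/\binom n2$. Fix a segment, its starting state, a constant $\theta>0$, and a set of $\lceil\theta n\rceil$ vertices. Each newly read edge meets the set with conditional probability at most $3\theta$. If every vertex of the set lies on more than $8d/K$ of these edges, then at least $4\theta nd/K$ edges meet it. This has probability $e^{-\Omega(nd)}$. There are only $2^{o(nd)}$ choices of the state and the set.

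For (d), let $l$ be fixed. The expected number of closed walks of length $2l$ in the input graph whose edges contain a cycle is $O(d^{2l})$. So there are at most $\sqrt n$ of them with high probability. A subgraph of maximum degree $\Delta$ has at most $n(4\Delta)^l$ other closed walks of this length. Thus *every* subgraph has at most $4^{-l}n+\sqrt n$ eigenvalues exceeding $4\sqrt\Delta$ in absolute value. As $l$ is arbitrary, the rank is $n-o(n)$.

Now condition on the input and the labels, which determine $J$ and $U$. By Proposition 1 and $d\gg\log n$, each of the three matrices is within $C\sqrt{\Delta_J/d}+o(1)$ of their common mean, except with probability $n^{-2}$. Since $\|\xi^{\rm p}_J\Gamma\|\le4\sqrt{\Delta_J/d}$, the bounds follow. □

### 3.2 Reduction to One Checkpoint

**Lemma 1.** Let $0\preceq S\preceq D$. Suppose that for infinitely many $k$, and for each of them infinitely many $n$, we are given:

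- a checkpoint and a small coalition $P^*$;
- probability vectors $g_j$ determined by $\mathcal V(P^*)$ and $\sigma_{<j}$;
- an event $\mathcal E$ with $\Pr[\mathcal E]\ge n^{-1/2}$, on which Claim 3 holds and $\widehat S(P)\succeq S-o(1)I$ for every small $P$.

Let $j$ be a uniform vertex. Along some sequence of these pairs with $k,n\to\infty$, the law of $(\sigma_j,\delta_j,g_j)$ given $\mathcal E$ has a limit $(\sigma,\delta,g)$ with the following property. The event $\delta=0$ has probability $1-\alpha$, and given this event, $\sigma\sim\pi$ and $g$ is a randomized function of the output of the channel $(D-S,\widetilde M)$.

*Proof of Theorem 1 from Lemma 1.* Let $S=S_\infty(\alpha')$, so that $S=(1-\alpha')\operatorname{mmse}_M(D-S)$. Posteriors have full support, so $S$ is positive definite on $\mathbf 1^\perp$ and $\mathrm{BP}(\alpha')>0$. Since $\alpha<\alpha'$, we can choose $\eta$ so small that
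$$(1-\alpha)\operatorname{mmse}_{\widetilde M}(D-S)\succ S\ \text{ on }\mathbf 1^\perp,\qquad (1-\alpha)\operatorname{err}_{\widetilde M}(D-S)>\mathrm{BP}(\alpha').\tag{4}$$
Note that $S$ and every $\widehat S(P)$ annihilate $\mathbf 1$.

At the start, the predictor of any coalition depends only on the disclosed labels, the public graph, $\sigma_{<i}$ and $m$. The public graph is independent of the labels. Apply Claim 2 with $O$ consisting of the disclosed labels and the public graph, and one predictor for each value of $m$. With high probability it gives $\widehat S(P)\succeq(1-\alpha)(D-\pi\pi^T)-o(1)I$, and hence $\widehat S(P)\succeq S$.

The view at a checkpoint is determined by the view at the previous checkpoint and $O(n/\log n)$ further bits. By Claim 2, with high probability no $\widehat S(P)$ falls by more than $o(1)I$ between consecutive checkpoints.

Suppose that for infinitely many $n$ the error is at most $\mathrm{BP}(\alpha')$ with probability at least $c>0$. For each $k$ and each such $n$, one of the following two events has probability at least $c/2$. We keep a case that occurs for infinitely many $k$, each with infinitely many $n$.

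*Case 1: $\widehat S(P)\succeq S$ fails for some small $P$ at some checkpoint.* At the first such checkpoint, all small coalitions still satisfy $\widehat S(P)\succeq S-o(1)I$. By the pigeonhole principle, on an event of probability $n^{-o(1)}$ we can fix this checkpoint, a small $P^*$, and a unit vector $v\perp\mathbf 1$ from a finite net, so that $v^T\widehat S(P^*)v\le v^TSv+1/k$. Apply Lemma 1 to the sequential predictor of $P^*$, and pass to a limit of the vectors $v$. We obtain
$$v^TSv\ \ge\ \mathrm E\langle v,\sigma-g\rangle^2\ \ge\ (1-\alpha)\,v^T\operatorname{mmse}_{\widetilde M}(D-S)\,v,$$
which contradicts (4).

*Case 2: there is no such failure, and the error is at most $\mathrm{BP}(\alpha')$.* Apply Lemma 1 at the last checkpoint, with $P^*=\emptyset$ and $g_j$ the output label. It gives $\mathrm{BP}(\alpha')\ge(1-\alpha)\operatorname{err}_{\widetilde M}(D-S)$, again contradicting (4). □

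### 3.3 Positions with Several Readers

We now work in the setting of Lemma 1. Write $\widetilde{\mathrm E}$ and $\widetilde I$ for expectation and mutual information given $\mathcal E$. Choose $\epsilon=\epsilon(n)\to0$ such that $\epsilon\ge1/\log n$ and, on $\mathcal E$, the corank of $\Gamma$ is at most $\epsilon n$ and $U$ takes at most $e^{\epsilon n}$ values.

Choose $r$ uniformly from $\{0,\dots,\lceil\epsilon^{1/3}n\rceil-1\}$, and then $r$ independent uniform vertices. The *pins* are these vertices and their labels. We regard $\sigma$ as an $n\times q$ matrix.

**Claim 4.** Let $O$ and $Z$ be random variables not involving the pins, and let $x=\sigma-\widetilde{\mathrm E}[\sigma\mid O,\text{pins}]$.

(a) Let the matrix $L$ be determined by $O$, the pins and independent randomness. If $\|L\|=O(1)$ and $\widetilde{\mathrm E}\|L\|_F^2=O(\epsilon^{2/3}n)$, then $\widetilde{\mathrm E}\|Lx\|_F^2=o(n)$.

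(b) If $\widetilde I(\sigma;Z\mid O)=O(\epsilon n)$, then adding $Z$ to $O$ changes $x$ by a matrix of mean square Frobenius norm $o(n)$.

*Proof.* Let $i,i'$ be further uniform vertices. The chain rule over the successive pins gives
$$\widetilde I(\sigma_i;\sigma_{i'}\mid O,\text{pins},i,i')\le\frac{\log q}{\epsilon^{1/3}n},\qquad \widetilde I(\sigma_i;Z\mid O,\text{pins},i)\le\frac{\widetilde I(\sigma;Z\mid O)}{\epsilon^{1/3}n}.$$
By Pinsker's inequality, the second bound gives (b). The first shows that the conditional covariance $\Lambda$ of a column of $\sigma$ has $\widetilde{\mathrm E}\|\Lambda\|_F^2=O(\epsilon^{-1/3}n)$. Therefore
$$\widetilde{\mathrm E}\operatorname{tr}(L^TL\Lambda)\le\widetilde{\mathrm E}\,\|L\|\,\|L\|_F\|\Lambda\|_F=O(\epsilon^{1/6}n).\qquad\square$$

Let $\mathcal F(P)$ consist of $\mathcal V(P)$, $U$ and the pins, and put $x(P)=\sigma-\widetilde{\mathrm E}[\sigma\mid\mathcal F(P)]$. For a set $B$ of segments, let $H_B$ be the set of hidden positions whose set of readers is exactly $B$. Let $\xi_B$ be the corresponding matrix $\xi^{\rm h}_J$. We first treat a coalition that contains all these readers.

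**Claim 5.** Let $B\subseteq P$. Let $Y$ consist of the labels, the marks, the record, and all values outside $H_B$. Let $\phi$ be a vector with bounded entries, determined by $Y$, $U$ and the pins. Then
$$\widetilde{\mathrm E}[\phi^T\xi_B\Gamma x(P)]=o(n),$$
uniformly in $\phi$.

*Proof.* Let $Z$ be the tuple of values in $H_B$. Let $\mathcal V^-$ and $\mathcal F^-$ be $\mathcal V(P)$ and $\mathcal F(P)$ with these values erased, and let $\mathcal F^+=(\mathcal F^-,Z)$. Put $x^\pm=\sigma-\widetilde{\mathrm E}[\sigma\mid\mathcal F^\pm]$. Then $x(P)=x^+$ if $B\neq\emptyset$, and $x(P)=x^-$ otherwise.

*Near independence.* Under $\Pr^0$ and given $Y$, the tuple $Z$ is uniform subject to the conditions in (R1) for the segments in $B$. Its conditional law is thus determined by $\mathcal V^-$ and $|H_B|$. By Claim 1, the law given $\mathcal E$ has density at most $\sqrt n\,e^{O(d^2)}$ with respect to $\Pr^0$. Hence $\widetilde I(Z;Y\mid\mathcal V^-)=O(d^2+\log n)$. Conditioning on $U$ adds at most $\epsilon n$, and the pinned labels are part of $Y$. So
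$$\widetilde I(Z;Y\mid\mathcal F^-)\le\widetilde I(Z;Y\mid\mathcal V^-,U)=O(\epsilon n).$$
By Claim 4(b), $\widetilde{\mathrm E}\|x^+-x^-\|_F^2=o(n)$. Since $\|\xi_B\Gamma\|\le C$, it suffices to treat $x^-$.

Choose $r'$ uniformly from $\{0,\dots,\lceil\epsilon^{2/3}n\rceil-1\}$. Let $\mathcal W$ consist of $\mathcal F^-$ and $r'$ random rows of $\xi_B$. By the chain rule, a further random row has mutual information $O(\epsilon^{1/3})$ with $Y$ given $\mathcal W$.

Let $\xi'$ be a copy of $\xi_B$, drawn independently given $\mathcal W$. By Pinsker's inequality, the laws of $\phi_j(\xi_B\Gamma x^-)_j$ and $\phi_j(\xi'\Gamma x^-)_j$ have total variation distance $o(1)$ when $j$ is uniform. Both have bounded second moments, because $\|\xi'\Gamma\|\le C$ as well. With $\bar\xi=\widetilde{\mathrm E}[\xi_B\mid\mathcal W]$, it follows that
$$\widetilde{\mathrm E}[\phi^T\xi_B\Gamma x^-]=\widetilde{\mathrm E}[\phi^T\bar\xi\Gamma x^-]+o(n)=\widetilde{\mathrm E}[\phi^T\bar\xi\Gamma x^+]+o(n).$$
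The matrix $\bar\xi\Gamma$ has norm at most $C$ and is determined by $\mathcal F^+$ and the row indices. By Claim 4(a), it remains to show $\widetilde{\mathrm E}\|\bar\xi\|_F^2=O(\epsilon^{2/3}n)$.

*Hidden edges cannot be guessed.* Let $y_e$ be the probability, given $\mathcal W$ and $\mathcal E$, that the pair $e$ occurs in $Z$. The list $\mathcal L=\{e:y_e>n^{-1/2}\}$ contains at most a fraction $n^{-1/3}$ of all pairs.

By (R2), the record, $U$ and the revealed rows have at most $\exp(O(\epsilon^{2/3}nd\log n))$ joint values on $\mathcal E$. For each fixed value, $H_B$ and $\mathcal L$ are determined without looking at the values in $H_B$. Under $\Pr^0$, at least $s$ of those values then lie in $\mathcal L$ with probability at most $2^{nd}n^{-s/3}$. Take a union bound and apply Claim 1. The expected number of entries of $Z$ in $\mathcal L$, given $\mathcal E$, is $O(\epsilon^{2/3}nd)$. Consequently
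$$\widetilde{\mathrm E}\|\bar\xi\|_F^2\le\frac2d\,\widetilde{\mathrm E}\sum_ey_e^2\le\frac2d\big(d\sqrt n+O(\epsilon^{2/3}nd)\big).\qquad\square$$

A small coalition contains all the readers of only a few positions. The next claim extends Claim 5 to almost all positions by adding the readers one at a time.

A *batch* is a random coalition formed by choosing $\beta$ uniformly in $[k^{-3},2k^{-3}]$ and including each segment independently with probability $\beta$. Given a coalition $P_1$, call a position *free* if it has at most $k$ readers and none of them is in $P_1\cup P^*$. Let $F$ be the set of free positions.

**Claim 6.** Fix $P_1$. Let $\phi$ have entries bounded by $1$ and be determined by the labels, the marks, the ordinary edges and $\mathcal F(P_1\cup P^*)$. Put $u(P)=\phi-\widetilde{\mathrm E}[\phi\mid\mathcal F(P)]$. For an independent batch $A$,
$$\frac1n\,\widetilde{\mathrm E}\big[u(P_1\cup A)^T\,\xi^{\rm h}_F\,\Gamma\,x(P_1\cup A)\big]\approx0,$$
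uniformly in $P_1$ and $\phi$.

*Proof.* We omit $P_1$ from the arguments of $u$, $x$ and $\mathcal F$. The matrix $\xi^{\rm h}_F$ is the sum of $\xi_B$ over the sets $B$ of size at most $k$ that avoid $P_1\cup P^*$. For fixed $A$, put
$$\Psi_B(A)=\widetilde{\mathrm E}[u(A)^T\xi_B\Gamma x(A)].$$

First, $\Psi_B(A\cup B)=o(n)$. If $B\ne\emptyset$, then $\mathcal F(A\cup B)$ determines $\xi_B\Gamma$, so we may replace $u$ by $\phi$ and use Claim 5. If $B=\emptyset$, then Claim 5 applies to $u(A)$ directly.

Write $\partial_au=u(A)-u(A\cup\{a\})$, and similarly $\partial_ax$. If $a\in B$, then $\mathcal F(A\cup\{a\})$ determines $\xi_B\Gamma$, $\partial_au$ and $\partial_ax$. Given this information, $u(A\cup\{a\})$ and $x(A\cup\{a\})$ have mean zero. Hence
$$\Psi_B(A)-\Psi_B(A\cup\{a\})=\widetilde{\mathrm E}[(\partial_au)^T\xi_B\Gamma\,\partial_ax].\tag{5}$$

Add the elements of $B$ in increasing order, and let $B_{<a}$ be those before $a$. Given $\beta$, replacing $A$ by $A\cup B_{<a}$ is the same as weighting by $\beta^{-|B_{<a}|}\mathbf 1\{B_{<a}\subseteq A\}$. Summing (5) therefore gives
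$$\mathrm E_A\sum_B\Psi_B(A)=o(n)+\mathrm E_A\sum_a\sum_{l<k}\beta^{-l}\,\widetilde{\mathrm E}\big[(\partial_au)^T\xi^{\rm h}_{J(a,l,A)}\Gamma\,\partial_ax\big].\tag{6}$$
Here $J(a,l,A)$ consists of the free positions whose reader set $B$ satisfies $a\in B$, $|B_{<a}|=l$ and $B_{<a}\subseteq A$. It is a pattern set inside $R_a$, so its maximum degree is at most $8d/K$. By Claim 3(d), the matrix in (6) has norm at most $CK^{-1/2}+o(1)$.

The function $w(A)=\widetilde{\mathrm E}\|u(A)\|^2$ takes values in $[0,n]$ and satisfies $w(A)-w(A\cup\{a\})=\widetilde{\mathrm E}\|\partial_au\|^2$. Differentiating with respect to the inclusion probability gives
$$\sum_a\mathrm E_A\big[\widetilde{\mathrm E}\|\partial_au\|^2\bigm|\beta\big]\le-\frac{\mathrm d}{\mathrm d\beta}\,\mathrm E_A[w(A)\mid\beta].$$
The average of the right side over $\beta$ is at most $k^3n$. The same holds for $x$. By the Cauchy–Schwarz inequality, (6) has norm at most
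$$Ck\cdot k^{3k}\cdot K^{-1/2}\cdot k^3n+o(n).$$
This proves the claim, since $K=k^{10k}$. □

### 3.4 Proof of Lemma 1

Take independent batches $A_1,A_2,\dots$. Choose $s$ uniformly from $\{0,\dots,k^2-1\}$ and $s'$ uniformly from $\{0,\dots,k-1\}$. Let $P_0,P_1,P_2$ be the unions of the first $s$, $s+s'$ and $s+s'+1$ batches. Then $\mathrm E|P_2|\le CK/k$. Expectations now include these choices and a uniform vertex $j$, and rows of matrices are treated as column vectors.

Define
$$x=x(P_0),\qquad \Sigma=\frac1n\sum_ix_ix_i^T,\qquad T=\xi^{\rm o}\Gamma x,\qquad N=\xi^{\rm h}\Gamma x,\qquad \bar N=\widetilde{\mathrm E}[N\mid\mathcal F(P_1)].$$
By Claim 3(d), the second moments of $T_j,N_j,\bar N_j$ are at most $C$. We record three further facts.

**(i)** By Claim 4(a), $\widetilde{\mathrm E}\|x-\Gamma x\|_F^2=o(n)$. Taking $L=(\sigma-x)^T/\sqrt n$ there also gives $\frac1n\sum_ix_i\sigma_i^T=\Sigma+o(1)$ in mean.

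**(ii)** The predictor $\sigma-x$ uses only $\mathcal V(P_0)$ and $o(n)$ further bits, and $P_0$ is small with probability $\approx1$. By Claim 2, $\Sigma\succeq S-o(1)I$ with probability $\approx1$ given $\mathcal E$.

**(iii)** A vertex outside $U$ lies on at most $8d/K$ edges of each segment. So the non-free positions form a pattern set of maximum degree at most $8d(|P_1\cup P^*|/K+\kappa/k)$. By Claim 3(d), restricting to free positions changes $T_j$ and $N_j$ by $\approx0$ in mean square.

Fix $z,y\in\mathbb R^q$ and a real linear form $\ell$, and let
$$\psi_j=\exp\mathrm i\big(\langle z,T_j-\bar N_j\rangle+\langle y,V_j\rangle+\ell(\sigma_j,\delta_j,g_j,\Sigma)\big).$$

**Claim 7.** We have
$$\widetilde{\mathrm E}[(T_j-\bar N_j)\psi_j]\approx\mathrm i\eta\,\widetilde{\mathrm E}\Big[\Sigma\Big(\frac{\eta z}h+\frac y{\sqrt h}\Big)\psi_j\Big].$$

*Proof.* We first show that $\widetilde{\mathrm E}[(N_j-\bar N_j)\psi_j]\approx0$. Claim 6 applies to $\phi=\psi$, with $P_1\cup A=P_2$. Since martingale increments are orthogonal, averaging over $s$ gives
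$$\widetilde{\mathrm E}\|x(P_2)-x(P_0)\|_F^2\le n/k.$$
Apart from the factor $e^{-\mathrm i\langle z,\bar N_j\rangle}$, which is determined by $\mathcal F(P_1)$, the function $\psi_j$ does not depend on $s'$. Averaging over $s'$ therefore gives
$$\widetilde{\mathrm E}\|u(P_2)-u(P_1)\|^2\le n/k.$$
With $\|\xi^{\rm h}_F\Gamma\|\le C$ and (iii), Claim 6 becomes $\widetilde{\mathrm E}[u(P_1)_jN_j]\approx0$. The left side equals $\widetilde{\mathrm E}[(N_j-\bar N_j)\psi_j]$.

It remains to evaluate $\widetilde{\mathrm E}[(T_j-N_j)\psi_j]$. Return to the unconditioned law, treating $x$ and $\bar N$ as the functions already defined. Condition on the input, the labels and the auxiliary random choices. Condition also on all marks except those of the set $F'$ of free non-public positions whose edges avoid $U$. We need only consider conditions compatible with $\mathcal E$. They fix $\Gamma,x,\bar N,g$ and $\Sigma$.

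The indicators $\chi_t$ that $t\in F'$ is hidden are independent, with means $\eta_t'=\eta_t/(1-\eta_t)$. Let $\nabla_t\psi_j$ be the value of $\psi_j$ when $t$ is ordinary minus its value when $t$ is hidden. Since $\rho_t(1-\eta_t')=\eta_t'$, the quantity
$$\frac1n\sum_j\ \sum_{t\in F'\text{ holding }\{i,j\}}\frac{x_i}{\sqrt d}\Big[\big(\rho_t(1-\chi_t)-\chi_t\big)\psi_j-\eta_t'\,\nabla_t\psi_j\Big]\tag{7}$$
has conditional mean zero. One mark affects only two values of $j$, and changes (7) by $O(\sqrt d/n)$. By the bounded differences inequality, (7) is $o(1)$ except with probability $e^{-\sqrt n}$. Thus its mean given $\mathcal E$ is $o(1)$ as well.

The first part of (7) is the average of $((\xi^{\rm o}_F-\xi^{\rm h}_F)x)_j\psi_j$. By Claim 3(d), (i) and (iii), its mean is $\approx\widetilde{\mathrm E}[(T_j-N_j)\psi_j]$. For the second part, Taylor's formula gives
$$\nabla_t\psi_j=\frac{\mathrm i\psi_j}{\sqrt d}\Big(\rho_t\langle z,(\Gamma x)_i\rangle+\frac{\langle y,\sigma_i\rangle}{\sqrt h}\Big)+O\Big(\frac{1+\|(\Gamma x)_i\|^2}d\Big).$$
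The remainders contribute $O(d^{-1/2})$. Replace $\eta_t$ by $\eta$, and $\Gamma x$ by $x$ using (i). By (iii) and Claim 3(c), we may extend the sum to all non-public edges. By Claim 3(a), any bounded array $(a_i)$ satisfies
$$\frac1d\sum_{i:\ \{i,j\}\text{ non-public}}a_i=\frac{1-\eta}n\sum_ia_i+o(1)$$
in mean square over $j$. Apply this to $x_ix_i^T$ and $x_i\sigma_i^T$, and use (i). This gives the right side of the claim. □

Put $W_j=\sqrt h\,(T_j-\bar N_j)/\eta$. Choose $n$ large for each $k$, and pass to a subsequence along which $(\sigma_j,\delta_j,g_j,\Sigma,V_j,W_j)$ given $\mathcal E$ converges in law to $(\sigma,\delta,g,\Sigma,V,W)$. The second moment bounds allow Claim 7 to pass to the limit, first for rational $z,y,\ell$ and then for all of them by continuity.

With $O=(\sigma,\delta,g,\Sigma,V-W)$, the limiting identity says
$$\mathrm E[We^{\mathrm i\langle w,W\rangle}\mid O]=\mathrm i\,\Sigma w\ \mathrm E[e^{\mathrm i\langle w,W\rangle}\mid O]\qquad(w\in\mathbb R^q).$$
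So $W$ given $O$ is $N(0,\Sigma)$. By (ii), $\Sigma\succeq S$. On an extended probability space we can therefore write
$$V=V'+\zeta,\qquad \zeta\sim N(0,S)\text{ independent of }(\sigma,\delta,g,V').\tag{8}$$
The law of $(\sigma,\delta,V)$ is the one in Claim 3(b).

**Claim 8.** Given $\delta=0$ and $V$, the variables $g$ and $\sigma$ are independent.

*Proof.* Under the unconditioned law, let $\mu_j$ be the posterior of $\sigma_j$ given the input, the marks and all other labels. If $\delta_j=0$, then
$$\mu_j(a)\ \propto\ \pi_a\prod_{i:\ \{i,j\}\text{ ordinary}}\Big(1+\frac{M_{a\sigma_i}}{h\sqrt d}\Big)\prod_{i\ne j:\ \{i,j\}\text{ not an edge}}(1-p_{a\sigma_i}).$$
Expand the logarithms. On $\mathcal E$, and for bounded $V_j$, this is within $o(1)$ of the probability vector proportional to
$$\pi_a\exp\big((\widetilde MV_j)_a-\tfrac12(\widetilde MD\widetilde M)_{aa}\big).\tag{9}$$

For a bounded Lipschitz function $f$, let $Z_j=(\sigma_j-\mu_j)f(g_j,V_j)$. Take $j<j'$, and condition on the input, the marks and all labels except $\sigma_{j'}$. Then $Z_{j'}$ has mean zero. Changing $\sigma_{j'}$ does not change $g_j$, and it changes $Z_j$ by $O(d/n)$ unless $j,j'$ are adjacent. Hence $\mathrm E\|\frac1n\sum_jZ_j\|^2=O(d/n)$.

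Since $\Pr[\mathcal E]\ge n^{-1/2}$, this average also vanishes given $\mathcal E$. In the limit, the posterior of $\sigma$ given $g$, $V$ and $\delta=0$ is (9), which does not involve $g$. □

Finally, condition on $\delta=0$. Put $Q=D-S$, $b=\widetilde M\sigma$ and $X=V'-Sb$. By (8), $X$ given $\sigma$ is $N(Qb,Q)$. Thus $X$ is the output of the channel $(Q,\widetilde M)$.

For bounded $f$, let $\bar f(V)=\mathrm E[f(g)\mid V]$. With $V_0\sim N(0,D)$, define
$$\Theta_f(z)=e^{-z^TSz/2}\,\mathrm E[\bar f(V_0)e^{\langle z,V_0\rangle}].$$
By (8) and Claim 8,
$$\mathrm E[f(g)e^{\langle z,X\rangle}\mid\sigma]=e^{-z^TSz/2-z^TSb-b^TDb/2}\,\mathrm E[\bar f(V_0)e^{\langle z+b,V_0\rangle}]=e^{-b^TQb/2}\,\Theta_f(z+b).$$
By uniqueness of Laplace transforms, the law of $(g,X)$ given $\sigma$ has density $e^{\langle b,X\rangle-b^TQb/2}$ with respect to a measure that does not depend on $\sigma$. So $g$ is independent of $\sigma$ given $X$. This proves Lemma 1, and with it Theorem 1. □

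## 4 Concluding Remarks

On randomly ordered inputs satisfying (1), random access, adaptivity and free computation give a linear-time, sublinear-space algorithm no advantage over BP with slightly more disclosed labels. Several questions remain open.

Our proof needs the random order to keep any one segment from reading whole neighborhoods of many vertices, as in Claim 3(c). It does not cover sorted adjacency lists. The same claim is why we allow $o(m)$ bits of memory, and not $o(m)$ words. We also do not treat degrees outside (1).

When $\alpha=0$ and $|\lambda|>1$, Theorem 1 holds but Theorem 2 does not match it. We do not determine whether simple algorithms can get started in that case.

Finally, Claim 6 needs a number of segments that is exponential in the number of readers of a position. Extending Theorem 1 to time $m\log n$ would therefore require a further idea.
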